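# The Exact Price of Privacy Without Output Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable privacy is usually obtained by perturbing the output of an algorithm. Membership inference privacy (MIP) was introduced in the hope that it needs less perturbation than differential privacy (DP). We study the limiting case in which no perturbation is allowed. The curator may only delete records, and must release the exact output of the algorithm on those that remain. For an arbitrary algorithm with $K$ possible outputs, we determine the worst-case number of deletions up to an absolute constant, for both notions. For $\eta$-MIP it is $\sqrt K/\eta$ when $K\le\eta^{-2}$ and $\ln(eK\eta^2)/\eta^2$ otherwise, capped at the size of the training set. For $(\varepsilon,\delta)$-DP there are three regimes, and the cost is nearly linear in $K$ until $K$ reaches $\varepsilon/\delta$. Thus MIP can be exponentially cheaper than DP. A single black-box wrapper attains all the upper bounds. The lower bounds hold even for wrappers tailored to the algorithm, and come from encoding expander graphs into datasets.

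## 1 Introduction

Many analyses of sensitive data return an object that cannot sensibly be perturbed, such as a set of selected genes, a decision tree or a feasible schedule. The analyst trusts this object because a particular procedure computed it from real data. A curator who wants to keep that property has one tool left, which is to choose the records that the procedure sees. Dropping the most exposed records is the natural attempt, but experiments show that it exposes others in their place (Carlini et al., 2022).

Izzo, Yoon, Arik and Zou (2022) defined MIP as a bound on the accuracy of any attacker who must decide whether a record fell in a random training half of a known pool. They asked how little noise guarantees MIP, when MIP improves on DP, and whether there are mechanisms other than noise addition. Their wrapper adds noise scaled to a moment of the output, and they give an example where this is much smaller than the noise of the Laplace mechanism.

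In this paper, we set the output noise to zero and compare the best possible mechanisms for the two notions. *Our contributions* are the following:

- We find the number of deletions needed for $\eta$-MIP, up to an absolute constant, for every training set size and every number of outputs (Theorem 3).
- We do the same for $(\varepsilon,\delta)$-DP (Theorem 4). For $B$-bit outputs, MIP at a fixed level costs $\Theta(B)$ records, while DP with negligible $\delta$ costs $\Omega(2^B)$ or a constant fraction of the data.
- We give one wrapper that is optimal in every regime. With $t$ deletions it holds the attacker's advantage to $O\big(\sqrt{\ln(1+K/t)/t}\big)$. The logarithm is of $K/t$ rather than of $K$, which matters once $K$ is comparable to $t$ or smaller.
- We develop a lower bound method based on graph encodings. It shows that the $\sqrt K$ and $\eta^{-2}$ dependences are both necessary, although two outputs need only $O(1/\eta)$ deletions.

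## 2 Related Work

**Privacy Wrappers for Black Boxes.** Sample-and-aggregate (Nissim et al., 2007) runs the base algorithm on small parts of the data. Later wrappers evaluate it on nearly all the data (Kohli and Laskowski, 2023). The closest work is by Linder et al. (2025), who build on the shifted inverse mechanism of Fang et al. (2022). For a real-valued function with $K$ values, they delete $O(\varepsilon^{-1}\log K)$ records and, with high probability, privately release a number *between* two values of the function. Steinke and Steinke (2025) trade deletions against evaluations, and Afzali et al. (2026) treat vector-valued functions. These wrappers approximate the function, and the released value need not be one that it takes on any subset of the data. For $K=2$ the two goals essentially coincide. Our starting point, the number of deletions needed to rule out a set of outputs, comes from this line of work.

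**Privacy from Sampling and Suppression.** Keeping a random $2\eta$ fraction of the records gives $\eta$-MIP, but discards almost everything. This is essentially the example by which Izzo et al. separate MIP from DP. Li et al. (2012) obtain DP for histogram-like releases from sampling and suppression. Miranda-Pascual et al. (2026) study suppression ahead of a mechanism that is already private. PAC privacy (Xiao and Devadas, 2023) adds noise calibrated to variation over random inputs. Bagging gives average-case stability for an average of outputs (Soloff et al., 2024).

**Technical Antecedents.** Strongly convex potentials were used to stabilize private estimators by Kothari et al. (2022). Our rate has the form of the discrepancy bound of Spencer (1985), whose summation over scales suggested ours. The encoding in the lower bound adapts the toric code (Kitaev, 2003) and the homology covers of Arzhantseva et al. (2012). The isoperimetric step is in the spirit of magnetic Cheeger inequalities (Lange et al., 2015).

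## 3 Privacy by Deletion

We sketch the longer arguments in the main text. Complete proofs are in Appendix A.

### 3.1 Notation

A dataset is a finite subset of a universe $\mathcal X$. The base algorithm $\mathcal A$ maps datasets to $[K]=\{1,\dots,K\}$, where $K\ge2$. If it is randomized, we draw its seed once, independently of the data, and treat it as deterministic. The training set $S$ has size $k$, and a pool $\mathcal D$ has size $2k$. Two datasets of equal size are *adjacent* if they differ in one record. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. Put
$$\psi(x)=\sqrt x\quad(x\le1),\qquad \psi(x)=\ln(ex)\quad(x\ge1).$$
Since $\psi(x)$ increases and $\psi(x)/x$ decreases, a constant factor in $x$ changes $\psi(x)$ by at most a constant factor. Also $\psi(x)\le2\sqrt x$.

### 3.2 Definitions

A randomized map $W$ on $k$-sets is *$(\varepsilon,\delta)$-DP* if $\mathbb P(W(S)\in E)\le e^\varepsilon\,\mathbb P(W(S')\in E)+\delta$ for all adjacent $S,S'$ and all $E$.

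Now let $S$ be a uniformly random half of a pool $\mathcal D$. Following Izzo et al., $W$ is *$\eta$-MIP on $\mathcal D$* if, for every $x^*\in\mathcal D$, no attacker who sees $W(S)$ decides whether $x^*\in S$ with accuracy above $1/2+\eta$. Equivalently, the laws $P_{\rm in}$ and $P_{\rm out}$ of $W(S)$ given $x^*\in S$ and given $x^*\notin S$ satisfy $\mathrm{TV}(P_{\rm in},P_{\rm out})\le2\eta$. We call $W$ *$\eta$-MIP* if this holds on every pool.

**Definition 1.** A *$t$-deletion wrapper* for $\mathcal A$ takes a $k$-set $S$, chooses $T\subseteq S$ with $|T|\ge k-t$, possibly at random, and releases only $\mathcal A(T)$. Let $t_{\rm MIP}(k,K,\eta)$ be the least $t$ such that every algorithm with $K$ outputs, on every universe, has an $\eta$-MIP $t$-deletion wrapper. Define $t_{\rm DP}(k,K,\varepsilon,\delta)$ in the same way.

Both numbers are at most $k$, since one can take $T=\emptyset$. A deletion wrapper inherits, with certainty, every property that $\mathcal A$ has on large subsets of $S$. For example, feasibility and sparsity are preserved. If $\mathcal A$ minimizes an empirical loss with values in $[0,1]$, the released model is within $t/k$ of optimal on $S$.

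**Lemma 2.** (i) Every $(\eta,\eta)$-DP map is $\eta$-MIP. (ii) If $W$ is $\eta$-MIP, its output laws on random halves of two adjacent pools are within $2\eta$ in total variation.

*Proof.* The DP inequality for measures $P,P'$ implies
$$P(E)-P'(E)\le\varepsilon P(E)+\delta. \tag{1}$$
For (i), adjacent inputs therefore give laws within $2\eta$. Couple the two conditional laws of $S$ by swapping $x^*$ with a uniform record of $\mathcal D\setminus S$. For (ii), condition on the differing record being left out. This gives the same law $P_{\rm out}$ for both pools, and each unconditional law $(P_{\rm in}+P_{\rm out})/2$ is within $\eta$ of it. ∎

### 3.3 The Price of MIP

**Theorem 3.** There is an absolute $\eta_0>0$ such that, for all $k\ge1$, $K\ge2$ and $0<\eta\le\eta_0$,
$$t_{\rm MIP}(k,K,\eta)\asymp\begin{cases}\min\{k,\ \sqrt K/\eta\}, & K\le\eta^{-2},\\[2pt] \min\{k,\ \eta^{-2}\ln(eK\eta^2)\}, & K\ge\eta^{-2}.\end{cases}$$

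Apart from the trivial cap, the cost does not grow with $k$. It also involves no assumption on the variance or sensitivity of $\mathcal A$.

### 3.4 Relation to Differential Privacy

For $0<\delta\le\varepsilon\le1$, define
$$\Phi(K,\varepsilon,\delta)=\begin{cases}\dfrac K\varepsilon\ln\dfrac{e\varepsilon}{K\delta}, & K\le\varepsilon/\delta,\\[8pt] \sqrt{\dfrac{K}{\varepsilon\delta}}, & \varepsilon/\delta\le K\le 1/(\varepsilon\delta),\\[8pt] \dfrac{\ln(eK\varepsilon\delta)}{\varepsilon\delta}, & K\ge1/(\varepsilon\delta).\end{cases}$$
The last two cases together read $\Phi=\psi(K\varepsilon\delta)/(\varepsilon\delta)$.

**Theorem 4.** For all $k\ge1$, $K\ge2$ and $0<\delta\le\varepsilon\le1$ with $\delta\le\eta_0$,
$$t_{\rm DP}(k,K,\varepsilon,\delta)\asymp\min\{k,\ \Phi(K,\varepsilon,\delta)\}.$$

The rate in Theorem 3 is $\min\{k,\Phi(K,\eta,\eta)\}$. Hence the attacker's uncertainty about the other records saves only a constant factor in the worst case. The advantage of MIP comes from tolerating $\delta\approx\eta$.

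This advantage is large. Let $K=2^B$. At a fixed $\eta$, MIP costs $\Theta(\min\{k,B\})$ records. Under the usual requirement $\delta\le1/k$, DP costs $\Omega(\min\{k,2^B\})$ records, whichever deletion wrapper is used.

## 4 Guaranteeing Privacy via Record Deletion

Fix $0\le t<k$ and put $N=t+1$. For a dataset $U$ and a set of outputs $Z\subseteq[K]$, let
$$Y(U)=\{\mathcal A(T):T\subseteq U,\ |T|=k-t\},\qquad \tau_S(Z)=\min\{|R|:R\subseteq S,\ Y(S\setminus R)\cap Z=\emptyset\}.$$
The wrapper must choose from $Y(S)$. The difficulty is that changing one record may remove most of this set, and every single element of it may be removable by one deletion. The next theorem finds stable weights on $Y(S)$ nonetheless.

**Theorem 5.** For every $\mathcal A$ there are vectors $\phi_S\in\mathbb R^K_{\ge0}$, computed from $\tau_S$ alone, such that

1. $\phi_S$ is supported on $Y(S)$;
2. $\|\phi_S-\phi_{S'}\|_2\le1$ for adjacent $S,S'$;
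3. $\|\phi_S\|_2^2\ge cN/\ln(1+K/N)$.

The construction is given in Algorithm 1. For a distribution $\nu$ on subsets of $[K]$, write $m(\nu)_y=\mathbb P_{Z\sim\nu}(y\in Z)$.

> **Algorithm 1: Privacy via record deletion**
>
> **Require:** training set $S$, deletion budget $t$, parameter $\varepsilon\le1$.
>
> 1. For $j=0,\dots,J-1$, where $J=\lceil\log_2(2K)\rceil$, set
> $$a_j=\frac{2^{j/2}N}{250K},\qquad b_j=\frac{4^jN}{2K},\qquad p_j=4^{-j-2}.$$
> Let $\pi_j$ be the law of a set that contains each output independently with probability $p_j$.
> 2. Let $\nu_j$ maximize
> $$G_j(\nu)=\mathbb E_\nu\tau_S(Z)-a_j\,\mathrm{KL}(\nu\|\pi_j)-b_j\|m(\nu)-p_j\mathbf 1\|_2^2,$$
> and put $w_j=m(\nu_j)-p_j\mathbf 1$.
> 3. Set $L^2=\sum_j\min\{1,1/(8a_j)\}$ and $\phi_S(y)=L^{-1}\big(\sum_jb_jw_j(y)^2\big)^{1/2}$.
> 4. Draw $y$ with probability proportional to $(e^{\varepsilon\phi_S(y)/5}-1)^2$.
> 5. **Return** $y$, which equals $\mathcal A(T)$ for some $T\subseteq S$ of size $k-t$.

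*Proof sketch of Theorem 5.* Each program looks for a random set of outputs that is expensive to rule out, and pays for the outputs it uses. As the price $b_j$ rises, the optimum falls by a constant fraction of $N$. This forces $\sum_jb_j\|w_j\|_2^2\gtrsim N$. Strong concavity bounds the squared change at scale $j$ by $\min\{1,1/(8a_j)\}$. High prices make the sets sparse, so we can afford a large entropy weight $a_j$ at those scales. The changes then sum to $O(\ln(1+K/N))$. ∎

**Theorem 6.** Let $0<\delta\le\varepsilon\le1$ and $C\Phi(K,\varepsilon,\delta)\le t<k$. Then Algorithm 1 is an $(\varepsilon,\delta)$-DP $t$-deletion wrapper.

Together with Lemma 2(i), this proves the upper bounds in Theorems 3 and 4. For MIP, the wrapper's own coins can be removed as well. This is impossible under DP, where a deterministic mechanism is constant.

**Proposition 7.** Suppose $\eta^22^k\ge K+k\ln|\mathcal X|$. If $\mathcal A$ has an $\eta$-MIP $t$-deletion wrapper, then it has a deterministic $2\eta$-MIP one.

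## 5 Optimality

The lower bounds rest on a graph whose vertices carry lists of permitted outputs, which we call colors. Small connected sets share a color, yet no choice of colors is stable along edges.

**Lemma 8.** Let $d\ge1$, let $q$ be a multiple of 8 above an absolute constant, and let $s$ be an integer with $1\le s\le cq^2\psi(d/q^2)$. There are a finite 6-regular graph $\Gamma$ and lists $\Lambda(v)\subseteq[d]\times[8]$ with two properties.

(a) For at least 99% of the vertices $v$, every connected set of at most $s+1$ vertices containing $v$ has a color common to all its lists.

(b) For any nonnegative vectors $\mu_v$ supported on $\Lambda(v)$, and a uniform oriented edge $(v,v')$,
$$\mathbb E\|\mu_v-\mu_{v'}\|_1\ge\frac1{25q}\,\mathbb E\|\mu_v\|_1.$$

*Proof sketch of the lower bounds.* We encode each vertex as a random dataset, so that neighboring vertices give nearly identical datasets. After $t$ deletions, the data still locate the vertex within a connected set of size $O(t)$. The base algorithm outputs a color common to that set. A deletion wrapper must then respect the lists, and (b) says that it leaks $\Omega(1/q)$. For DP with $\delta\ll\varepsilon$, we combine about $\varepsilon/\delta$ independent instances and let the algorithm answer the first one that survives the deletions. ∎

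## 6 Discussion

We have determined how much data must be given up to release an unmodified output privately. Under MIP the cost eventually grows with the bit length of the output. Under DP it grows with the number of outputs, until that number reaches $\varepsilon/\delta$.

**Limitations.** The results are information-theoretic. Algorithm 1 evaluates $\mathcal A$ on $\binom kt$ subsets and solves convex programs of dimension $2^K$. We have not optimized the constants. The lower bounds concern worst-case algorithms on very large universes, and a particular algorithm may need far fewer deletions. Finally, MIP permits a small probability that any given record is exposed outright.

**Future Work.** It would be useful to find natural classes of algorithms for which these rates are attainable in polynomial time. It is also open whether a black-box wrapper can compete with the best deletion rule for each individual algorithm.

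## A Deferred Proofs

### A.1 Proof of Theorem 5

We use three properties of $\tau_S$.

- We have $0=\tau_S(\emptyset)\le\tau_S(Z)\le\tau_S([K])=N$.
- If $y\notin Y(S)$, then $\tau_S(Z)$ does not depend on whether $y\in Z$.
- If $S'$ replaces $x\in S$ by $x'$, then $|\tau_S-\tau_{S'}|\le1$. Indeed, given $R\subseteq S$, the set $R'=(R\setminus\{x\})\cup\{x'\}$ satisfies $S'\setminus R'\subseteq S\setminus R$.

Each $G_j$ is strictly concave. Its maximizer has full support, because entropy has infinite slope at the boundary of the simplex.

**Support.** Let $y\notin Y(S)$. Modify $\nu_j$ by resampling the membership of $y$ independently, with probability $p_j$. The first term of $G_j$ is unchanged, and the divergence does not increase. The quadratic penalty drops by $b_jw_j(y)^2$. Hence $w_j(y)=0$.

**Stability.** Fix $j$, and let $\nu,\nu'$ be the maximizers for adjacent $S,S'$. Since the derivative of $G_j$ along the simplex vanishes at $\nu$,
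$$G_j(\nu)-G_j(\nu')=a_j\mathrm{KL}(\nu'\|\nu)+b_j\|w_j-w_j'\|_2^2.$$
Add the same identity for $S'$, and put $\theta=\mathrm{TV}(\nu,\nu')$. Pinsker's inequality gives
$$4a_j\theta^2+2b_j\|w_j-w'_j\|_2^2\le(\mathbb E_\nu-\mathbb E_{\nu'})(\tau_S-\tau_{S'})\le2\theta.$$
Thus $b_j\|w_j-w_j'\|_2^2\le\theta-2a_j\theta^2\le\min\{1,1/(8a_j)\}$. Summing over $j$ and using the reverse triangle inequality in each coordinate yields $\|\phi_S-\phi_{S'}\|_2\le1$. Moreover,
$$L^2\le\sum_{j\ge0}\min\{1,\,32\cdot2^{-j/2}K/N\}\lesssim\ln(1+K/N). \tag{2}$$

**Norm.** Let $g_j=\max_\nu\{\mathbb E_\nu\tau_S-b_j\|m(\nu)\|_2^2\}$ for $0\le j\le J$. Taking $Z=\emptyset$ shows $g_j\ge0$, and taking $Z=[K]$ shows $g_0\ge N/2$. Since $\mathbb E_\nu\tau_S\le N\,\mathbb E_\nu|Z|\le N\sqrt K\|m(\nu)\|_2$, we also have $g_J\le N^2K/(4b_J)\le N/8$.

Let $\nu^*$ attain $g_j$. Then $b_j\|m(\nu^*)\|_2^2\le N$, so $\mathbb E_{\nu^*}|Z|\le\sqrt2K2^{-j}$. Consequently
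$$\mathrm{KL}(\nu^*\|\pi_j)\le\mathbb E_{\nu^*}|Z|\,\ln(1/p_j)+2Kp_j\le3(j+2)2^{-j}K.$$
Also $\|m(\nu^*)-p_j\mathbf 1\|_2^2\le\|m(\nu^*)\|_2^2+Kp_j^2$. Therefore
$$\mathbb E_{\nu_j}\tau_S\ge G_j(\nu_j)\ge G_j(\nu^*)\ge g_j-3a_j(j+2)2^{-j}K-b_jKp_j^2.$$
Using $\nu_j$ as a candidate for $g_{j+1}$, with $b_{j+1}=4b_j$, gives
$$g_{j+1}\ge\mathbb E_{\nu_j}\tau_S-8b_j\|w_j\|_2^2-8b_jKp_j^2.$$
Combine the last two displays and sum over $j<J$:
$$\frac{3N}8\le8\sum_jb_j\|w_j\|_2^2+\frac{3N}{250}\sum_{j\ge0}(j+2)2^{-j/2}+\frac{9N}{512}\sum_{j\ge0}4^{-j}.$$
The two series are at most $16$ and $4/3$, so the last two terms total less than $N/4$. Hence $\sum_jb_j\|w_j\|_2^2\ge N/64$, and (2) completes the proof. ∎

### A.2 Proofs of Theorem 6 and Proposition 7

Let $\alpha=\varepsilon/5$ and $\rho^2=cN/\ln(1+K/N)$, with $c$ from Theorem 5. Put $u_y=e^{\alpha\phi_S(y)}-1$, and define $u'$ from an adjacent $S'$. The function $x\mapsto(e^{\alpha\sqrt x}-1)^2$ is increasing and convex, being a nonnegative combination of the powers $x^{n/2}$ with $n\ge2$. By Jensen's inequality,
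$$\|u\|_2\ge u_0:=\sqrt K\,(e^{\alpha\rho/\sqrt K}-1)>0.$$
So step 4 is well defined, and it returns an element of $Y(S)$.

Write $\Delta_y=|\phi_S(y)-\phi_{S'}(y)|$. Then $u_y\le e^\alpha u'_y+2\alpha\Delta_y$ and $\sum_y\Delta_y^2\le1$. Restricting to any $E\subseteq[K]$ gives $\|u_E\|_2\le e^\alpha\|u'_E\|_2+2\alpha$. Symmetrically, $\|u'\|_2\le e^\alpha\|u\|_2+2\alpha$. The output laws thus satisfy
$$\sqrt{P(E)}\le e^\alpha\sqrt{P'(E)}\,\Big(e^\alpha+\frac{2\alpha}{u_0}\Big)+\frac{2\alpha}{u_0}\le e^{2\alpha}\sqrt{P'(E)}+\frac{5\alpha}{u_0}.$$
Square this using $(x+y)^2\le(1+\alpha)x^2+(1+1/\alpha)y^2$. We get $P(E)\le e^\varepsilon P'(E)+6\varepsilon/u_0^2$. It therefore suffices that
$$\rho\ge\frac{5\sqrt K}\varepsilon\ln\Big(1+\sqrt{\frac{6\varepsilon}{K\delta}}\Big). \tag{3}$$

We always have $\rho^2\ge cN^2/K$, which gives (3) when $K\le\varepsilon/\delta$ and $N\ge C\Phi$. For larger $K$, use that the right side of (3) is at most $\sqrt{150/(\varepsilon\delta)}$. The bound $\rho^2\ge cN^2/K$ then settles the middle regime. In the last regime $N\ge1/(\varepsilon\delta)$, so $\ln(1+K/N)\le\ln(eK\varepsilon\delta)$ and $\rho^2\ge cC/(\varepsilon\delta)$. This proves Theorem 6. ∎

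For Proposition 7, draw the wrapper's choice independently for each $S$ and freeze it. Fix a pool, a target and $E\subseteq[K]$. There are $\binom{2k-1}k\ge2^{k-1}$ halves containing the target, and equally many omitting it. By Hoeffding's inequality, $P_{\rm in}(E)-P_{\rm out}(E)$ exceeds its mean by $2\eta$ with probability at most $\exp(-2\eta^22^k)$. A union bound over at most $|\mathcal X|^{2k}2^K$ choices finishes the proof. ∎

### A.3 Proof of Lemma 8

There are connected 6-regular graphs of arbitrarily large girth whose second adjacency eigenvalue is at most $2\sqrt5$ (Lubotzky et al., 1988). Take a sufficiently large one, $H=(V,E)$, with girth greater than $s+1$. Write $\nabla F(u,u')=F(u')-F(u)$. Averages are over uniform vertices or oriented edges. By edge expansion and the coarea formula, every $F:V\to\mathbb C$ admits a constant $F_0$ with
$$\mathbb E|F-F_0|\le C_0\,\mathbb E|\nabla F|, \tag{4}$$
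where $C_0$ is absolute.

For each $y\in[d]$ and each edge, choose an independent uniform sign $\sigma_y(u,u')=-\sigma_y(u',u)$. The graph $\Gamma$ has vertex set $V\times\mathbb Z_q^d$. It joins $(u,z)$ to $(u',z+\sigma(u,u'))$ whenever $uu'\in E$. Let $I_i\subseteq\mathbb Z_q$ be the arc of points within $q/8$ of $iq/8$, and set
$$\Lambda(u,z)=\{(y,i):z_y\in I_i\}.$$

**Step 1: the signs are far from gradients.** We claim that, with probability greater than $1/2$,
$$\mathbb E|\nabla h-\sigma_y|\ge1/10\qquad\text{for all }y\text{ and all }h:V\to\mathbb R. \tag{5}$$
Fix a set of at least $0.9|E|$ edges and expose the signs on a spanning forest of it. If $\sigma_y$ agrees with a gradient on this set, all its other signs there are forced. As $|V|=|E|/3$, this has probability at most $2^{-0.56|E|}$. There are at most $2^{0.47|E|}$ such sets. So (5) holds for integer-valued $h$, except with probability $d\,2^{-0.09|E|}<1/2$.

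For real $h$, use $\lfloor h+U\rfloor$ with $U$ uniform on $[0,1]$. Each increment is rounded without bias to a neighboring integer. This preserves the expectation of $|\nabla h-\sigma_y|$, because $x\mapsto|x\pm1|$ is affine between consecutive integers.

**Step 2: (5) implies (b).** Fix a color $(y,i)$. Let $\gamma=2\pi/q$ and $\omega=e^{\sqrt{-1}\,\gamma}$, and put
$$F(u)=\mathbb E_z\big[\mu_{(u,z)}(y,i)\,\omega^{z_y-iq/8}\big],\qquad f=\mathbb E|F|,\qquad \theta=\mathbb E\big|F(u')-\omega^{\sigma_y(u,u')}F(u)\big|.$$
On the support the phases lie within $\pi/4$ of zero, so $f\ge0.7\,\mathbb E\mu_v(y,i)$. Translating $z$ by $\sigma(u,u')$ shows that $\theta\le\mathbb E|\mu_v(y,i)-\mu_{v'}(y,i)|$. It is thus enough to prove $\theta\ge\gamma f/100$ and sum over colors.

Suppose instead that $\theta<\gamma f/100$. Then $\mathbb E|\nabla F|\le2\gamma f$. For large $q$, (4) gives $\mathbb E|F-F_0|\le f/100$. After multiplying $F$ by a unit complex number, we may assume that $F_0$ is real and $F_0\ge0.99f$. The triangle inequality gives
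$$\mathbb E\big|\nabla F-(\omega^{\sigma_y}-1)F_0\big|\le\theta+\gamma f/100<\gamma f/50.$$
The imaginary part of the expression inside is $\nabla\,\mathrm{Im}F-\sigma_yF_0\sin\gamma$. By (5), its mean absolute value is at least $F_0\sin(\gamma)/10>\gamma f/50$. This is a contradiction.

**Step 3: property (a).** By the girth assumption, a spanning tree of a connected set as in (a) projects injectively to $H$. Its image extends to a tree with exactly $s$ edges. In a 6-regular graph, at most $36^s$ such trees contain a given vertex $u$, since each is determined by a depth-first tour.

Fix one such tree and lift it from $(u,z)$, with $z$ uniform. Each coordinate $y$ performs a simple random walk on $\mathbb Z_q$ indexed by the tree, and these $d$ walks are independent. Let $p$ be the probability that one walk stays inside some arc $I_i$. We show that
$$(1-p)^d\le e^{-10s}. \tag{6}$$

Suppose first that $d\le q^2$, so that $s\le cq\sqrt d\le cq^2$. Let $X$ be the largest absolute sum of signs along a path from the root. Along a depth-first tour, the increment between times $n$ and $n'$ is a sum of at most $|n-n'|$ independent signs. Dudley's entropy bound gives $\mathbb EX\le C\sqrt s$, which is at most $q/32$ for small $c$. One sign changes $X$ by at most 2, so McDiarmid's inequality gives $\mathbb P(X>q/16)\le\exp(-q^2/(2048s))$. If $X\le q/16$, the walk stays in the arc whose center is nearest its root. Since $dq^2\ge s^2/c^2$, we obtain (6).

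Suppose next that $d\ge q^2$. We use the standard entropy method for counting tree homomorphisms. Identify $I_1$ with $\{1,\dots,\ell\}$, where $\ell=q/4+1$, and put
$$\xi_h=\sqrt{\tfrac2{\ell+1}}\,\sin\tfrac{\pi h}{\ell+1},\qquad\kappa=\cos\tfrac\pi{\ell+1}.$$
Consider the tree-indexed chain with root law $\xi_h^2$ that moves from $h$ to $h\pm1$ with probability $\xi_{h\pm1}/(2\kappa\xi_h)$. It stays in $I_1$, and every vertex has law $\xi_h^2$. The terms $\mathbb E\ln(\xi_{\rm child}/\xi_{\rm parent})$ therefore vanish, and its divergence from the simple walk is
$$\mathbb E\ln(q\xi_{\rm root}^2)+s\ln(1/\kappa)\le\ln8+160s/q^2.$$
By data processing, $p\ge e^{-160s/q^2}/8$. Put $x=d/q^2$. For $c\le1/320$ we get $p\ge(ex)^{-1/2}/8$, and so $dp\ge q^2\sqrt x/14\ge s/(28c)\ge10s$. This is (6).

The expected fraction of vertices violating (a) is now at most $36^se^{-10s}\le1/400$. By Markov's inequality, (a) holds with probability at least $3/4$. Some choice of signs therefore satisfies both (a) and (5). ∎

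### A.4 Encoding the Graph into Datasets

Fix an integer $t_0\ge0$, and take $\Gamma$ from Lemma 8 with $s=2(t_0+1)$. Choose a root in each component, and let $o(v)$ be the root of the component of $v$. Let $\mathcal B_v$ be the family of edge sets whose odd-degree vertices are exactly $\{v\}\triangle\{o(v)\}$. It is nonempty, and toggling an edge $vv'$ is a bijection from $\mathcal B_v$ to $\mathcal B_{v'}$.

Given integers $n,r\ge1$ and a map $\chi:E(\Gamma)\to[n]$ assigning edges to *blocks*, define
$$D(v,\beta)=\big\{\big(i,\ l,\ o(v),\ \beta\cap\chi^{-1}(i)\big):i\in[n],\ l\in[r]\big\},\qquad\beta\in\mathcal B_v.$$
Toggling an edge changes $r$ of these $rn$ records.

Let $T\subseteq D(v,\beta)$ be nonempty. Call a block *erased* if $T$ has no record from it, and consider the spanning subgraph of $\Gamma$ formed by the edges in erased blocks. Let $Q(T)$ be the component of $v$ in this subgraph.

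The set $Q(T)$ is determined by $T$. Indeed, for each component, $T$ reveals the parity of the number of edges of $\beta$ leaving it. This parity is odd exactly when the component separates $v$ from $o(v)$, and $T$ also reveals $o(v)$.

Define $\mathcal A_\Gamma(T)$ to be the first color common to the lists on $Q(T)$. Set $\mathcal A_\Gamma(T)=\bot$ if there is no such color, if $T$ is empty, or if $T$ lies in no $D(v,\beta)$. Then
$$\mathcal A_\Gamma(T)\in\Lambda(v)\cup\{\bot\}\qquad\text{for every }T\subseteq D(v,\beta). \tag{7}$$

**Lemma 9.** There is an absolute $\zeta\in(0,1/4)$ with the following property. Suppose $t_0\le\zeta n$, and fix a set $B$ of at most $\zeta n$ blocks. Choose $\chi$ and $v$ uniformly. With probability at least $0.98$, we have $\mathcal A_\Gamma(T)\ne\bot$ for every $\beta$ and every $T\subseteq D(v,\beta)$ with at most $t_0$ erased blocks outside $B$.

*Proof.* Such a $T$ is nonempty. If $|Q(T)|>s+1$, then some tree with $s$ edges through $v$ uses at most $t_0$ blocks outside $B$. Choose one representative edge for each of those blocks. Given the blocks of the representatives, each remaining edge falls in $B$ or in one of them with probability at most $2\zeta$, independently. A union bound over trees and representatives gives probability at most $36^s2^s(2\zeta)^{s/2}\le0.01$ for small $\zeta$. Lemma 8(a) accounts for the other $0.01$. ∎

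### A.5 The Lower Bound in Theorem 3

First let $\mathcal A$ report whether its input contains a marked record, and take a pool with $j=\min\{k,\lfloor1/(8\eta)\rfloor\}$ marked records. By Lemma 2(ii), an $\eta$-MIP wrapper answers yes with probability at most $2\eta j\le1/4$. A random half contains at least $j/2$ marked records with probability at least $1/2$. Hence $t_{\rm MIP}\ge j/2$. This settles $K\le8$, and it shows that $t_{\rm MIP}\ge1$ always.

Now let $K\ge9$, and suppose that $t=t_{\rm MIP}\le c\min\{k,\Phi(K,\eta,\eta)\}$. Fix a constant $r$ with $2^{-r}\le\zeta/100$. Put $d=\lfloor(K-1)/8\rfloor$, $n=\lfloor2k/r\rfloor$ and $t_0=t$. Let $q$ be the largest multiple of 8 below $1/(150r\eta)$. For small $c$ and $\eta_0$, the hypotheses of Lemmas 8 and 9 hold. Pad each $D(v,\beta)$ to a pool of size $2k$ with fixed records that $\mathcal A_\Gamma$ ignores.

A random half misses a given block with probability at most $2^{-r}$. So with probability at least $0.99$ it misses at most $\zeta n$ blocks. The missed blocks are independent of $\chi$, $v$ and $\beta$, and $t$ deletions erase at most $t$ more. By Lemma 9, we can fix $\chi$ so that every $t$-deletion wrapper outputs a color with probability at least $0.97$, on average over uniform $v$ and $\beta\in\mathcal B_v$.

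Take an $\eta$-MIP wrapper, and let $\mu_v$ be its output law restricted to colors, averaged over $\beta$. By (7), $\mu_v$ is supported on $\Lambda(v)$. The toggling bijection and Lemma 2(ii) give $\|\mu_v-\mu_{v'}\|_1\le4r\eta$ on every edge. Lemma 8(b) now gives $4r\eta\ge0.97/(25q)>5r\eta$, a contradiction. ∎

### A.6 The Lower Bound in Theorem 4

A *gadget of tolerance $t_0$* consists of an algorithm $\mathcal A_0$ with values in $[K_0]\cup\{\bot\}$ and a random dataset $S$ of fixed size at most $C(t_0+1)$. We require that, with probability at least $0.98$, no deletion of at most $t_0$ records from $S$ produces $\bot$. In that event we call $S$ *sturdy*.

Consider families of measures $\mu_U$ on $[K_0]$, indexed by the datasets $U$ of this size. Require that they satisfy the $(\varepsilon,\delta)$-DP inequalities and that $\mu_U$ is supported on $\{\mathcal A_0(T):T\subseteq U\}$. The *mass* of the gadget is the supremum of $\mathbb E\|\mu_S\|_1$ over these families.

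**Lemma 10.** There are gadgets of tolerance $t_0$ with the following parameters.

(i) $K_0=1$ and mass at most $\delta(t_0+1)e^{\varepsilon(t_0+1)}$.

(ii) $K_0=2^{2t_0+1}$ and mass at most $2\delta$.

(iii) Any $K_0\ge8$ and mass at most $\delta/(2\varepsilon)$, provided that $\varepsilon\le\eta_0$ and $t_0+1\le c\,\psi(K_0\varepsilon^2)/\varepsilon^2$.

*Proof.* For (i), let $S$ consist of $t_0+1$ marked records. Output 1 if a marked record is present and $\bot$ otherwise. Apply the DP inequality $t_0+1$ times to reach a dataset with no marked record.

For (ii), fix a set $S$ of $2t_0+1$ records. Output $T\cap S$ if it has more than $t_0$ elements, and $\bot$ otherwise. Replacing $x\in S$ shows that the outputs containing $x$ have total measure at most $\delta$. Every output contains more than half of $S$, so summing over $x$ gives the bound.

For (iii), use $\mathcal A_\Gamma$ with $r=1$, $n=\lceil(t_0+1)/\zeta\rceil$ and $d=\lfloor K_0/8\rfloor$. Let $q$ be the largest multiple of 8 below $1/(150\varepsilon)$, and let $S=D(v,\beta)$ with $v$ and $\beta\in\mathcal B_v$ uniform. Lemma 9 with $B=\emptyset$ supplies a $\chi$ for which $S$ is sturdy with probability at least $0.98$. Average the measures over $\beta$ to obtain $\mu_v$, and put $\bar\mu=\mathbb E\|\mu_v\|_1$. By (1), (7) and Lemma 8(b),
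$$6\varepsilon\bar\mu\le\mathbb E\|\mu_v-\mu_{v'}\|_1\le2\varepsilon\bar\mu+2\delta.$$
Hence $\bar\mu\le\delta/(2\varepsilon)$. ∎

**Lemma 11.** Let $1\le t\le ck$, let $M\ge1$ be an integer, and put $t_0=\lfloor2t/M\rfloor$. Suppose some gadget of tolerance $t_0$ has mass at most $1/(2M)$ and $MK_0+1\le K$. Then $t_{\rm DP}>t$.

*Proof.* Put $M'=\lfloor2t/(t_0+1)\rfloor+1$. Then $M'\le M$ and $2t<M'(t_0+1)\le5t$. Take $M'$ independent copies of the gadget on disjoint universes, and pad their union to size $k$. Let $\mathcal A(T)=(i,\mathcal A_0(T_i))$, where $T_i$ is the part of $T$ in copy $i$ and $i$ is the first index with $\mathcal A_0(T_i)\ne\bot$. If there is no such index, output $\bot$.

By Markov's inequality, at least half the copies are sturdy with probability at least $0.9$. Producing $\bot$ then takes more than $t$ deletions. So a $t$-deletion wrapper outputs a pair with probability at least $0.9$.

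Suppose the wrapper is $(\varepsilon,\delta)$-DP. Fix all copies but the $i$th. The probabilities of the outputs $(i,\cdot)$ form a family as in the definition of mass. Hence a pair is output with probability at most $M'/(2M)\le1/2$, a contradiction. ∎

We now finish the proof. Section A.5 and Lemma 2(i) give $t_{\rm DP}\ge1$ for small $\varepsilon$. This in fact holds whenever $\delta<1$, since a 0-deletion wrapper is deterministic. It remains to verify Lemma 11 for every $t$ with $1\le t\le c\min\{k,\Phi\}$. In each case below we set $K_0=\lfloor(K-1)/M\rfloor$, and the chosen gadget is available for $t_0=0$ and for all $t_0\le c'\Phi/M$. This suffices when $c$ is small.

**Case $\varepsilon\le\eta_0$.** Take $M=\min\{K-1,\lfloor\varepsilon/\delta\rfloor\}$.

If $K_0\ge8$, then $M\asymp\varepsilon/\delta$ and $\psi(K_0\varepsilon^2)/\varepsilon^2\asymp\Phi/M$. Gadget (iii) has mass at most $\delta/(2\varepsilon)\le1/(2M)$.

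If $K_0<8$, then $M<K\le8M$. Put $\lambda=\ln(e\varepsilon/(M\delta))\ge1$, so that $\Phi\lesssim M\lambda/\varepsilon$. For $t_0+1\le\lambda/(4\varepsilon)$, gadget (i) has mass at most $(\lambda/4)e^{1-3\lambda/4}/M\le1/(3M)$.

**Case $\eta_0<\varepsilon\le1$.** Raising $\varepsilon$ to 1 weakens the privacy requirement and changes $\Phi$ by a constant factor, so assume $\varepsilon=1$. Take $M=\min\{K-1,\lfloor1/(8\delta)\rfloor\}$.

If $K_0\ge8$, then $\Phi\lesssim M\ln K_0$. For $2t_0+1\le\log_2K_0$, gadget (ii) has at most $K_0$ outputs and mass at most $2\delta\le1/(2M)$.

If $K_0<8$, then $\Phi\lesssim M\ln(1/(M\delta))$. For $t_0+1\le\frac12\ln(1/(M\delta))$, gadget (i) has mass at most $\delta e^{2(t_0+1)-1}\le1/(2M)$.

This completes the proof of Theorem 4. ∎
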